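# The Impact of Speed Limits on Mobile Gossip on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise gossip averaging is studied on a two-dimensional torus of $n$ static nodes, assisted by $m\le n$ mobile agents that cross at most $v$ edges per clock period. For fixed small accuracy, the largest speedup that any motion can produce is shown to be of order $1+S$, where $S=m\min\{1,v/\sqrt n\}$. It is attained by one-way streets with traffic lights. If the agents' motions are independent, stationary and evenly spread, and $v\le\sqrt n$, the largest speedup is shown to be $(1+mv^2/n)^{1/3}(1+S)^{2/3}$. This second law holds up to polylogarithmic factors in general, and up to constants when $mv^2\log n\le n$. In the latter range, such agents gain at most a constant factor unless they produce a net current. The limit on stationary traffic is derived from a conformal eigenvalue inequality.

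## I. Introduction

In randomized gossip [1], the nodes of a network compute the mean of their data by repeatedly averaging with random neighbors. On the $\sqrt n\times\sqrt n$ torus this takes $\Theta(n^2)$ messages for fixed accuracy. Faster methods change the protocol, by adding routing [3], [4] or extra state [5]. Sarwate and Dimakis [2] showed that the protocol can be left alone if some nodes move: $m$ fully mobile agents reduce the cost to $\Theta(n^2/m)$.

Those agents jump to fresh uniform locations before every exchange in the network. Each therefore covers a distance of order $n^{3/2}$ between two ticks of its own clock. We ask what the agents can accomplish if their speed is limited but their routes can be designed. How should they move, and must they coordinate? An agent forgets its value after a few exchanges, so it may seem unable to help unless it travels far in that time. This is false, because many short displacements in a common direction add up to a drift.

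**Main Results:** Our first result is that, for fixed small accuracy on the torus, the best speedup over all motions is $\Theta(1+S)$, where $S=m\min\{1,v/\sqrt n\}$. The converse covers agents that see all the data. For large $m$, the performance found in [2] thus requires speed of order $\sqrt n$, and this speed suffices.

Our second result concerns *steady* traffic, in which the motions are independent, stationary and evenly spread, with arbitrary memory. When $mv^2\log n\le n$, the best steady speedup is $\Theta((1+S)^{2/3})$, and it is $O(1)$ if there is no net current. For example, take $m=n^{3/4}$ and $v=1$. The optimal number of messages has order $n^2$ for steady traffic without current, $n^{11/6}$ for steady traffic, and $n^{7/4}$ with traffic lights. For all other $v\le\sqrt n$ we determine the steady optimum up to polylogarithmic factors.

Speed limits have been studied for rumor spreading under prescribed random motions [6], [7], where messages can be copied. For averaging, Hannák [8] gives experiments and a mean-square bound for random walks. The closest idea is that of Sardellitti, Giona and Barbarossa [9], who accelerate consensus in a static network with asymmetric, time-varying weights that imitate a fluid flow. We know of no earlier determination of the optimum over speed-limited motions.

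Our methods borrow from fluid mixing. The constructions use Taylor's shear dispersion [10] and alternating shears [11]. Their analysis follows the principle of [12] that a solution which dissipates little must stay smooth. The general lower bound is an analogue of the transport bound in [13]. Bruè, Coti Zelati and Marconi [14] proved a limit with the same exponent as our $S^{2/3}$ for a fixed Sobolev-regular steady planar flow, with a constant that depends on the flow. We need a bound that is uniform over random, irregular patterns, and we obtain it from the conformal method of Hersch [15] and Yang and Yau [16].

## II. Network model and preliminaries

### A. Time model

Every agent has an independent Poisson clock of rate one, and time is measured in clock periods. Time $T$ thus corresponds to $\Theta(nT)$ messages in expectation. We write $A\lesssim B$ for $A\le CB$ with an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. Throughout, $n$ is sufficiently large.

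### B. Network and mobility model

Let $L=\sqrt n$ and $G=\mathbb Z_L^2$, with nearest-neighbor edges. Each vertex $z$ holds a static agent, also called $z$. There are $m$ mobile agents, where $1\le m\le n$, and we put $\rho=m/n$. The position of agent $a$ is $p_a(t)$.

A *pattern with speed limit $v$* has a hop rate $v'\le v$. At each time $k/v'$, $k\ge1$, every mobile agent either stays put or hops across one edge. We consider four classes.

1. An *adaptive* pattern may base each move on the whole past, including the data.
2. In an *oblivious* pattern the trajectories are independent of the data and the clocks.
3. A *steady* pattern is an oblivious one in which the agents' position sequences are independent and stationary, and every vertex holds $\rho$ mobile agents in expectation. Different agents may have different laws.
4. A steady pattern is *current-free* if each edge is crossed equally often in both directions, in expectation. Time-reversible steady patterns are examples.

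Our constructions use *roads*. Fix an integer $8\le w\le L/16$ and let $R=\lfloor L/4w\rfloor$. A road of length $\ell$ is an injective map $\gamma:\mathbb Z_\ell\times\{1,\dots,w\}\to G$. A *driver* in lane $\lambda$ moves from $\gamma(\tau,\lambda)$ to the adjacent vertex $\gamma(\tau+1,\lambda)$ at every hop time. We use two layouts.

1. The *street grid* has $\ell=L$. It consists of the horizontal roads $\gamma(\tau,\lambda)=(\tau,\lfloor rL/R\rfloor+\lambda)$, $0\le r<R$, and the vertical roads obtained by exchanging the coordinates.
2. The *helix* is a single road with $\ell=RL$, given by $\gamma(\tau,\lambda)=(\tau-j,j)$ with $j=\lfloor\tau/R\rfloor+\lambda$.

Consecutive streets are offset by between $4w$ and $5w$ lanes. So are consecutive turns of the helix on each antidiagonal. Hence every vertex is within $10w$ of a road of each family, and within $O(w)$ of a $w\times w$ square that meets no road. Also, if $1<\lambda<w$, every neighbor of $\gamma(\tau,\lambda)$ has the form $\gamma(\tau',\lambda')$ with $|\tau-\tau'|,|\lambda-\lambda'|\le1$.

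## III. Algorithm and main results

### A. The algorithm

The averaging rule is that of [2]. Two agents are neighbors if they occupy equal or adjacent vertices. When its clock ticks, an agent picks a uniformly random neighbor, and both replace their values by the mean of the two. Let $x(t)$ be the vector of all $n+m$ values and $\bar x$ their mean. Define

$$T_{\rm ave}(\epsilon)=\inf\Big\{t:\ \mathbb P\big(\|x(t)-\bar x\mathbf 1\|\ge\epsilon\|x(0)\|\big)\le\epsilon\ \text{ for all }x(0)\neq0\Big\}.$$

### B. Main results

Fix $\epsilon\le1/8$. The constants in this list may depend on $\epsilon$. Without mobile agents, $T_{\rm ave}=\Theta(n)$.

- Over all patterns with speed limit $v$ (Theorems 1 and 4),
$$\inf T_{\rm ave}=\Theta\Big(\frac n{1+S}\Big),\qquad S=m\min\{1,v/L\}.$$
- Over steady patterns with speed limit $v\le L$ (Theorems 2 and 5), $\inf T_{\rm ave}$ is within a polylogarithmic factor of
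$$T_*=\frac n{(1+\rho v^2)^{1/3}(1+S)^{2/3}}.$$
It is $\Theta(T_*)$ when $\rho v^2\log n\le1$.
- Every current-free pattern with speed limit $v\le L$ has $T_{\rm ave}=\Omega\big(n/(1+\rho v^2\log n)\big)$ (Theorem 2).

## IV. Upper and lower bounds on convergence time

### A. Convergence analysis

Let $d_a\ge4$ be the number of neighbors of $a$ at time $t$. Neighbors $a\sim b$ average at rate $2c_{ab}$, where $c_{ab}=\frac12(1/d_a+1/d_b)$. Define the Dirichlet form

$$\mathcal D_t(y,h)=\sum_{\{a,b\}:\,a\sim b}c_{ab}(y_a-y_b)(h_a-h_b).$$

If $k$ agents share a vertex, each has at least $k$ neighbors. It follows that $\sum_bc_{ab}\le3$, and so

$$\mathcal D_t(h):=\mathcal D_t(h,h)=\frac12\sum_a\frac1{d_a}\sum_{b\sim a}(h_a-h_b)^2\le6\|h\|^2.\tag{1}$$

An exchange lowers $\|x\|^2$ by $\frac12(x_a-x_b)^2$ and lowers $\langle x,h\rangle$ by $\frac12(x_a-x_b)(h_a-h_b)$. Therefore

$$\mathbb E\int_0^T\mathcal D_t(x)\,dt=\|x(0)\|^2-\mathbb E\|x(T)\|^2,\tag{2}$$

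$$\mathbb E\,\langle x,h\rangle\Big|_0^T=\mathbb E\int_0^T\big(\langle x,h'\rangle-\mathcal D_t(x,h)\big)\,dt.\tag{3}$$

In (3) the pattern is oblivious, and $h(t)$ is continuous, piecewise linear and determined by the trajectories. The identity also holds for adaptive patterns if $h$ is a function of the current positions. In that case $\int\langle x,h'\rangle$ is read as a sum over the jumps of $h$.

For an oblivious pattern, let $y(t)$ be the expectation of $x(t)$ given the trajectories. It satisfies (3) without expectations, and $\frac d{dt}\|y\|^2=-2\mathcal D_t(y)$. Put $\Delta=\int_0^T\mathcal D_t(y)\,dt$. By (2) and Jensen's inequality,

$$\mathbb E\big[\|x(T)\|^2\mid\text{trajectories}\big]\le\|x(0)\|^2-\Delta.\tag{4}$$

Orient each lattice edge as $e=(z_e,z_e+u_e)$, with $u_e$ a standard basis vector. Write $\nabla y(e)=y_{z_e+u_e}-y_{z_e}$, and write $c_e$ for the coefficient $c_{ab}$ of its two static agents. The following lemma lets us replace independent agents by their mean.

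**Lemma 1.** *Consider a steady pattern at time $t$. For each mobile agent $a$, let a bounded number $s_a$ and a vertex $o_a$ within distance one of $p_a(t)$ be functions of the trajectory of $a$. Put $\mu(z)=\sum_a\mathbb E[s_a\mathbf 1\{o_a=z\}]$. There is a function $Z$ of the trajectories with $\mathbb EZ^2\lesssim\log n\sum_a\mathbb Es_a^2$ such that, for every vector $y$,*

$$\Big|\sum_as_ay_a-\sum_z\mu(z)y_z\Big|\le Z\Big(\sqrt{\mathcal D_t(y)}+\frac{\|y\|}L\Big).$$

*Proof.* Let $\bar y_G$ be the mean of $y$ over static agents, so $|\bar y_G|\le\|y\|/L$. Let $\theta_z$ be the gradient of the Green function of $G$ with pole $z$. Then $y_z-\bar y_G=\sum_e\theta_z(e)\nabla y(e)$. By Fourier expansion, $\sum_e\theta_z(e)^2\lesssim\sum_{k\in\mathbb Z^2,\,0<|k|\le L}|k|^{-2}\lesssim\log n$.

Put $\xi_a(e)=s_a\theta_{o_a}(e)-\mathbb E[s_a\theta_{o_a}(e)]$. The difference to be bounded equals

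$$\sum_as_a(y_a-y_{o_a})+\sum_e\sum_a\xi_a(e)\nabla y(e)+\bar y_G\sum_a(s_a-\mathbb Es_a).$$

By Cauchy–Schwarz we may take

$$Z^2=\sum_a\frac{s_a^2}{c_{ao_a}}+\sum_e\frac{(\sum_a\xi_a(e))^2}{c_e}+\Big(\sum_a(s_a-\mathbb Es_a)\Big)^2.$$

For the first term, $1/c_{ao_a}\le2d_a$, and $d_a$ has mean at most $10$ given the trajectory of $a$. For the second, $1/c_e\le8+2\sum_bI_b$, where $I_b$ indicates that mobile agent $b$ is within distance one of $z_e$. If $a\ne a'$, then $\mathbb E[\xi_a\xi_{a'}]=\mathbb E[\xi_a\xi_{a'}I_b]=0$, because one of $a,a'$ differs from $b$. So edge $e$ contributes $O(\sum_a\mathbb E\xi_a(e)^2)$. The mean of the third term is a sum of variances. ∎

### B. Lower bounds

Both lower bounds come from (3). We choose $h$ so that $\langle x,h\rangle$ is large at first and changes slowly.

**Theorem 1.** *Let $\epsilon\le1/8$. Every pattern with speed limit $v$, adaptive or not, has*

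$$T_{\rm ave}(\epsilon)=\Omega\Big(\frac n{1+S}\Big).$$

*Moreover, there is an absolute $c>0$ such that if $T_{\rm ave}(\epsilon)<T\le cn$, then for some $x(0)$ the expected number of hops by time $T$ is at least $cn^{3/2}$.*

*Proof.* Let $F(z)=\cos(2\pi z_1/L)$. Start with $x=F$ on static agents and $x=0$ on mobile agents. Then $\bar x=0$, $\|x(0)\|^2=n/2$, and all values remain in $[-1,1]$. For $T>T_{\rm ave}(\epsilon)$ we have $\mathbb E\|x(T)\|\le\|x(0)\|/4$. So if $h$ has entries in $[-1,1]$ and equals $F$ on static agents, $\mathbb E\langle x,h\rangle$ falls from $n/2$ to at most $n/4$.

First take $h_a=F(p_a)$ for all agents. By (1), $\mathcal D_t(h)\le4\pi^2$, and a hop changes $\langle x,h\rangle$ by at most $2\pi/L$. If $H$ is the expected number of hops, (2), (3) and Cauchy–Schwarz give

$$n\lesssim\sqrt{nT}+H/L.$$

This proves the second assertion. Since $H\le mvT$, it also proves the first when $v\le L$.

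Next take $h_a=0$ on mobile agents. In (1), the mobile agents contribute at most $m/2$. Each has five static neighbors, so the static agents contribute at most $2\pi^2+5m/8$. Hence $n\lesssim\sqrt{nmT}$, and $T\gtrsim n/m$ at every speed. ∎

For steady traffic we need a test function that varies very little along the current. The following consequence of [15], [16] provides one, however complicated the current is.

**Claim 1.** *Let $\sigma$ be a smooth field of positive definite $2\times2$ matrices on $\mathbb R^2/L\mathbb Z^2$. There is a smooth map $F$ into the unit sphere of $\mathbb R^3$ with*

$$\int F=0,\qquad\sum_{i=1}^3\int\nabla F_i^{\mathsf T}\sigma\nabla F_i\le16\pi\sup\sqrt{\det\sigma}.$$

*Proof.* The metric $\sigma^{-1}$ makes the torus a Riemann surface of genus one, so it has a holomorphic map of degree two onto the sphere. Hersch's lemma states that a finite atomless measure on the sphere can be given center of mass zero by a Möbius transformation. Apply it to the image of Lebesgue measure, and let $F$ be the composed map.

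The Dirichlet energy of $F$ in this metric is $\sum_i\int\nabla F_i^{\mathsf T}\sigma\nabla F_i/\sqrt{\det\sigma}$. Since $F$ is holomorphic, this is twice the area covered, namely $16\pi$. ∎

**Theorem 2.** *Let $\epsilon\le1/8$, $v\le L$ and $\kappa=1+\rho v^2\log n$. Every steady pattern with speed limit $v$ has*

$$T_{\rm ave}(\epsilon)=\Omega\Big(\frac n{\kappa^{1/3}(1+S)^{2/3}}\Big).$$

*If the pattern is current-free, then $T_{\rm ave}(\epsilon)=\Omega(n/\kappa)$.*

*Proof.* Both bounds decrease with $v$, so we may assume that the hop rate is $v$. Fix $T>T_{\rm ave}(\epsilon)$. Theorem 1 gives $T\gtrsim1$.

*The test function.* Let $J(e)$ be $v$ times the expected net number of agents that cross $e$ at a hop time. It does not depend on time, and $|J(e)|\le\rho v$. Fix a smooth $\varphi\ge0$ supported in $[-1,1]^2$ whose integer translates sum to one. On the continuous torus put

$$\Phi_e(\xi)=u_e\int_0^1\varphi(\xi-z_e-ru_e)\,dr,\qquad B=\sum_eJ(e)\Phi_e,$$

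so that $\|B\|_\infty\lesssim\rho v$. Define $\eta$ by

$$\eta n=\kappa T+\|B\|_\infty\kappa^{1/2}T^{3/2}.$$

We will show that $\eta\gtrsim1$, and we may assume $\eta\le1$. Claim 1 with $\sigma=T^2BB^{\mathsf T}+\kappa TI$ gives a map $F$ with

$$T^2\int|(B\cdot\nabla)F|^2+\kappa T\int|\nabla F|^2\lesssim\eta n.\tag{5}$$

Let $f(z)=\int F(\xi)\varphi(\xi-z)\,d\xi$. Then $\sum_zf(z)=0$, $|f|\le1$, and $\nabla f(e)=\int(\Phi_e\cdot\nabla)F$. By (5) and the Poincaré inequality on a square of side two,

$$\sum_e|\nabla f(e)|^2\lesssim\frac{\eta n}{\kappa T},\qquad n-\|f\|^2=\sum_z\int|F(\xi)-f(z)|^2\varphi(\xi-z)\,d\xi\lesssim\eta n.\tag{6}$$

Run the algorithm on all three coordinates at once, starting from $f$ on static agents and $0$ on mobile agents. Then $|x_a|\le1$ at all times. Let $h_a=f(p_a)$ at time zero and at hop times, and interpolate linearly in between.

Initially $\langle x,h\rangle=\|f\|^2$. At time $T$ we have $\mathbb E\|x\|^2\le(\epsilon^2+\epsilon)n$ and $\|h\|^2\le2n$, so $\mathbb E\langle x,h\rangle\le0.54n$. By (6), to prove $\eta\gtrsim1$ it suffices to bound the right side of (3) by $O(\sqrt\eta\,n)$ in absolute value.

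*The exchange term.* In (1), the term of an agent at $z$ is at most a constant times the sum of $|\nabla f(e)|^2$ over edges within distance two of $z$. Each vertex holds at most two agents in expectation, so $\mathbb E\mathcal D_t(h)\lesssim\eta n/T$. By (2), $\mathbb E\int|\mathcal D_t(x,h)|\lesssim\sqrt\eta\,n$.

*The motion term.* If agent $a$ crosses $e$ at the next hop time, then $h_a'=\pm v\nabla f(e)$, and we set $o_a=z_e$. Otherwise $h_a'=0$ and we set $o_a=p_a$. Apply Lemma 1 to each coordinate, with $s_a=h_a'$. By (6), $\mathbb EZ^2\lesssim\rho v^2\log n\sum_e|\nabla f(e)|^2\lesssim\eta n/T$. Since $T\le n$, we may therefore replace $\langle x,h'\rangle$ by

$$\sum_eJ(e)\,x_{z_e}\cdot\nabla f(e)=\int\sum_eJ(e)\,x_{z_e}\cdot(\Phi_e\cdot\nabla)F\,d\xi,\tag{7}$$

with an expected time-integrated error of $O(\sqrt\eta\,n)$.

In (7), replace $x_{z_e}$ by $x_{\lfloor\xi\rfloor}$. The result is $\int x_{\lfloor\xi\rfloor}\cdot(B\cdot\nabla)F$, which is $O(\sqrt\eta\,n/T)$ by (5).

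The vertices $z_e$ and $\lfloor\xi\rfloor$ are at bounded distance whenever $\Phi_e(\xi)\ne0$. So the error of this last replacement is at most a constant times

$$\rho v\sum_e\omega(e)|\nabla x(e)|\le\rho v\Big(\sum_e\frac{\omega(e)^2}{c_e}\Big)^{1/2}\mathcal D_t(x)^{1/2},$$

where $\omega(e)$ is the integral of $|\nabla F|$ over a ball of constant radius around $e$. We have $\mathbb E[1/c_e]\lesssim1$, $\sum_e\omega(e)^2\lesssim\eta n/(\kappa T)$ and $\rho^2v^2\le\kappa$. By (2), the expected time integral of this error is also $O(\sqrt\eta\,n)$.

*Conclusion.* We have shown that $\eta\gtrsim1$. If $J=0$, this says $T\gtrsim n/\kappa$. In general, since $\rho v=S/L$, it gives

$$T\gtrsim\min\Big\{\frac n\kappa,\ \frac n{\kappa^{1/3}S^{2/3}}\Big\}.$$

This proves the first bound when $\kappa\le1+S$. Otherwise that bound follows from Theorem 1. ∎

### C. Upper bounds

We give one criterion for both road layouts. Fix the trajectories, with hop rate $v$. A *window* consists of one phase of length $T$ for the helix. For the street grid it consists of two such phases, in which the horizontal and the vertical roads are active in turn.

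Drivers use the active roads, and wait on their own road while it is inactive. Every agent that never drives stays within distance $w$ of a fixed *home*. The home of a waiting driver is its position.

We use the following notation.

- For $g:G\to\mathbb R$, the *lift* $\hat g_a(t)$ is the value of $g$ at the home of $a$ if $a$ is not driving. For a driver it interpolates $g(p_a)$ linearly between hop times.
- $\operatorname{Lip}_z(g)$ is the largest $|\nabla g(e)|$ within distance $3w$ of $z$.
- Each road is cut into *blocks* $Q$, consisting of all lanes at between $w$ and $2w$ consecutive values of $\tau$.
- On active roads, $\psi=\min\{\lambda-1,w-\lambda\}/w$.
- For a sufficiently large absolute constant $C_0$, the local variance is
$$\mathcal V_t(y)=w^{-2}\sum_a\ \sum_{z:\,\operatorname{dist}(p_a,z)\le C_0w}(y_a-y_z)^2,$$
where $a$ ranges over all agents.

Start the clock at the beginning of the window. Let $\operatorname{avg}$ denote the time average over the window, and let $\Delta$ be the integral of $\mathcal D_t(y)$ over it. Given $\Lambda,K\ge1$, put

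$$\delta=\sqrt{\Lambda\Delta}+\|y(0)\|/K.$$

We require three conditions, for every $y(0)$ with zero sum.

**(A1)** Every $w\times w$ square always holds $O(w^2)$ agents, and $\mathcal D_t(\hat g)\lesssim\frac{w^2}T\sum_z\operatorname{Lip}_z(g)^2$ for all $g$.

**(A2)** $\operatorname{avg}\mathcal V_t(y)\lesssim\Lambda\Delta$.

**(A3)** There is $\rho'\asymp\rho$ such that, for each phase $I$ and each $s:G\to\mathbb R$ that is constant on active blocks and zero elsewhere,

$$\Big|\int_I\Big(\sum_{\text{drivers }a}(\psi s)(p_a)\,y_a-\rho'\langle s,y\rangle_G\Big)dt\Big|\lesssim\rho T\|s\|\,\delta.$$

The subscript $G$ restricts a sum to static agents.

**Theorem 3.** *There is a constant $K_0$, depending only on the constants in (A1)–(A3), with the following property. If these conditions hold with $K\ge K_0$ and $\rho vT\ge K\ell$, then $\Delta\gtrsim\|y(0)\|^2/\Lambda$ for every $y(0)$ with zero sum.*

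*Proof.* We show that, up to an error of order $\delta$, the vector $y$ is constant in time, then constant along roads, and finally constant.

*Step 1.* Partition $G$ into rectangles $P$ with sides between $w$ and $2w$. For each $P$, choose a road-free $w\times w$ square within distance $O(w)$. Let $\chi_P$ be the distance to the complement of that square, normalized so that $\sum_a(\hat\chi_P)_a=1$. Its values are $O(w^{-2})$ and its increments are $O(w^{-3})$. Its lift does not depend on time, because $\chi_P$ vanishes on all roads.

Put $A_P(t)=\langle y(t),\hat\chi_P\rangle$. By Jensen's inequality,

$$\sum_P\sum_{z\in P}(y_z-A_P(t))^2\lesssim\mathcal V_t(y).$$

For $g=\sum_P\alpha_P\chi_P$, condition (A1) gives $\mathcal D_t(\hat g)\lesssim\|\alpha\|^2/(w^2T)$. So by (3),

$$\Big|\sum_P\alpha_P\big(A_P(t)-A_P(0)\big)\Big|\lesssim\sqrt\Delta\,\|\alpha\|/w.$$

Since $\alpha$ is arbitrary, $w^2\sum_P(A_P(t)-A_P(0))^2\lesssim\Delta$. Define $U=A_P(0)$ on $P$. With (A2) we obtain

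$$\operatorname{avg}\|y-U\|_G^2\lesssim\delta^2.\tag{8}$$

*Step 2.* Fix a phase $I$. Let $\bar U_Q$ and $\bar U_\gamma$ be the means of $U$ on a block and on a road. Put $s=\bar U_Q-\bar U_\gamma$ on each block $Q$ of each active road $\gamma$, and $s=0$ elsewhere. Then $\langle s,U\rangle=\|s\|^2$.

On each road, $s$ depends only on $\tau$ and has zero sum. Hence $\Gamma(\tau)=\sum_{0\le\tau'<\tau}s(\tau')$ is well defined on $\mathbb Z_\ell$. Let $g=\psi(\lambda)\Gamma(\tau)$ on the active roads and $g=0$ elsewhere.

Write $\|s\|_\gamma$ for the norm of $s$ on $\gamma$, and put $M_\gamma=\sqrt{\ell/w}\,\|s\|_\gamma$. On $\gamma$ we have $|\Gamma|\le M_\gamma$ and $|s|\le\|s\|_\gamma/w\le M_\gamma/w$. Since $\psi$ vanishes on the outer lanes, the part of $g$ supported on $\gamma$ has increments $O(M_\gamma/w)$. The $O(w)$-neighborhood of $\gamma$ contains $O(\ell w)$ vertices and agents. Thus (A1) gives

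$$\|\hat g\|\lesssim\ell\|s\|,\qquad\mathcal D_t(\hat g)\lesssim\ell^2\|s\|^2/T.$$

We have $\hat g_a'=v(\psi s)(p_a)$ for drivers and $\hat g_a'=0$ for all other agents. Applying (3) to $y$, and using $\Delta\le\|y(0)\|^2$, we get

$$\Big|\int_I\sum_{\text{drivers }a}(\psi s)(p_a)\,y_a\,dt\Big|\lesssim\frac\ell v\|s\|\,\|y(0)\|\le\rho T\|s\|\,\delta.$$

By (A3), the time average of $\langle s,y\rangle_G$ over $I$ is $O(\|s\|\delta)$. By (8), the same average is $\|s\|^2+O(\|s\|\delta)$. Therefore $\|s\|\lesssim\delta$.

*Step 3.* Let $Q^+$ be the $10w$-neighborhood of an active block $Q$, and define a seminorm by

$$N(U)^2=\sum_Q\sum_{z\in Q^+}(U(z)-\bar U_Q)^2.$$

The sets $Q^+$ have bounded overlap, so $N(\cdot)\lesssim\|\cdot\|_G$ and $N(y)^2\lesssim\mathcal V_t(y)$. Then (8) and (A2) give $N(U)\lesssim\delta$. Let $Y(z)=\bar U_\gamma$, where $\gamma$ is an active road nearest to $z$, with ties broken in a fixed order. We have

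$$\|U-Y\|\lesssim N(U)+\|s\|\lesssim\delta.$$

For the helix, $Y$ is constant. For the street grid, the two phases show that $U$ is within $O(\delta)$ of a function of $z_2$ and of a function of $z_1$. If $E_i$ denotes averaging over $z_i$, then

$$\|U-E_1E_2U\|\le\|U-E_1U\|+\|U-E_2U\|\lesssim\delta.$$

In both cases $U$ is within $O(\delta)$ of a constant $c$. Since $y$ has zero sum and its norm is nonincreasing,

$$\|y(0)\|^2-2\Delta\le\operatorname{avg}\|y-c\mathbf 1\|^2\lesssim\operatorname{avg}\big(\mathcal V_t(y)+\|y-c\mathbf 1\|_G^2\big)\lesssim\Lambda\Delta+\frac{\|y(0)\|^2}{K^2}.$$

The middle inequality uses the occupancy bound in (A1). For large $K$, the last term is absorbed on the left. ∎

From now on $K$ is a sufficiently large absolute constant. The constants that we obtain in (A1)–(A3) will not depend on it. The first two conditions can often be checked by canonical paths [17].

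**Lemma 2.** *Let $1\le w\le L$, and suppose every horizontal or vertical segment of $w$ vertices holds $O(w)$ agents. Then $\mathcal V_t(y)\lesssim w^2\mathcal D_t(y)$. If this occupancy bound holds throughout a window with $T\asymp w^2$, and only drivers move, then (A1) and (A2) hold with $\Lambda=1$.*

*Proof.* Join agent $a$ to $z$ by going to the static agent at $p_a$, then horizontally, and then vertically. Since $1/c_{ab}\le2d_a$, the occupancy bound makes the total resistance of this path $O(w)$. Each link lies on $O(w^3)$ of the paths. Cauchy–Schwarz along each path proves the inequality, and (A2) follows.

In (1), the term of agent $a$ in $\mathcal D_t(\hat g)$ is $O(\operatorname{Lip}_z(g)^2)$ for every $z$ within distance $w$ of $p_a$. Averaging over these $z$ and summing over $a$ gives (A1). ∎

Taking $w=L$ gives $\mathcal D_t(y)\gtrsim\|y\|^2/n$ for every $y$ with zero sum. So *parking* the agents, with $O(L)$ in each row and column, gives averaging time $O(n\log\epsilon^{-1})$.

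## V. Examples revisited

### A. Streets with traffic lights

**Theorem 4.** *For every $m\le n$ and $v>0$ there is a deterministic periodic pattern with speed limit $v$, and with at most three mobile agents at any vertex, such that for all $\epsilon\le1/2$,*

$$T_{\rm ave}(\epsilon)=O\Big(\frac{n\log\epsilon^{-1}}{1+S}\Big).$$

*The agents make $O(n^{3/2}\log\epsilon^{-1})$ hops in this time.*

*Proof.* By lowering the hop rate we may assume $v\le L$. If $S<512K$, park the agents at distinct vertices. Otherwise use the street grid with

$$T=\lceil K/\rho\rceil\,\frac Lv\in\Big[\frac{Kn}S,\frac{2Kn}S\Big],\qquad w=\lfloor\sqrt T\rfloor.$$

Then $8\le w\le L/16$, $\rho vT\ge KL$ and $\rho Lw\ge\rho T\ge K$. A phase lasts a whole number of laps.

On each road we use only lanes with $\psi\ge1/8$, of which there are at least $w/2$. If $\rho w\le2$, use one lane with $q=\lfloor\rho Lw/2\rfloor$ drivers. Otherwise use $\lfloor\rho w/2\rfloor$ lanes with $q=L$ drivers each. The drivers in a lane start at $\tau=\lfloor iL/q\rfloor$, $0\le i<q$.

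This uses at most $m/4$ agents, and the rest park at distinct vertices. Every vertex holds at most three mobile agents, so $c_{ab}\asymp1$ for all neighbors. Lemma 2 gives (A1) and (A2) with $\Lambda=1$.

To check (A3), let $\nu(\lambda)=q/L$ on occupied lanes and $\nu(\lambda)=0$ on the others. Put $\rho'=w^{-1}\sum_\lambda\nu(\lambda)\psi(\lambda)\asymp\rho$. We make three replacements in the sum over drivers.

First, replace each $y_a$ by the static value $y_{p_a}$. Since $\int_I\sum_as(p_a)^2dt\le\rho T\|s\|^2$, the error is $O(\sqrt{\rho T\Delta}\,\|s\|)$.

Second, let $N_z(t)$ count the drivers at $z$, and replace $N_z$ by $\nu$. With time measured from the start of the phase, put

$$h_z(t)=(\psi s)(z)\int_0^t\big(N_z(t')-\nu\big)\,dt'$$

on static agents, and $h=0$ on mobile agents. Any $k$ consecutive sites of an occupied lane contain $kq/L$ drivers, up to an error of one. Hence $|h_z|\le2|s(z)|/v$. Also $h$ vanishes at both ends of the phase. By (3) and (1), the error is

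$$\Big|\int_I\langle y,h'\rangle\Big|=\Big|\int_I\mathcal D_t(y,h)\Big|\lesssim\sqrt{T\Delta}\,\|s\|/v.$$

Third, replace $\langle\nu\psi s,y\rangle_G$ by $\rho'\langle s,y\rangle_G$. On a cross-section $\{\tau=\text{const}\}$, the function $s$ is constant, and the weights $\nu\psi$ and $\rho'$ both sum to $\rho'w$. The oscillation of $y$ there is at most $(w\sum_e\nabla y(e)^2)^{1/2}$, with the sum over the edges of the cross-section. Cauchy–Schwarz over cross-sections and over time bounds the error by $O(\rho w\sqrt{T\Delta}\,\|s\|)$.

All three errors are $O(\rho T\sqrt\Delta\,\|s\|)$, because $\rho T\ge1$, $\rho v\sqrt T\ge L/\sqrt T\ge1$ and $w\le\sqrt T$. This proves (A3).

By Theorem 3 and (4), each window multiplies $\mathbb E\|x-\bar x\mathbf 1\|^2$ by at most a constant less than one. By Markov's inequality, $O(\log\epsilon^{-1})$ windows suffice. Each contains at most $2mvT=O(n^{3/2})$ hops. ∎

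Together with Theorem 1, this determines the travel that mobility requires at fixed accuracy $\epsilon\le1/8$. Any speedup beyond a constant needs total distance of order $n^{3/2}$, and the optimal speedup needs no more.

### B. The helix

Traffic lights require a common clock. Without one, the agents can follow a single long road that passes near every vertex.

**Theorem 5.** *Fix $\epsilon\le1/2$ and let $v\le L$. For $n\ge n_0(\epsilon)$ there is a steady pattern with speed limit $v$ and $T_{\rm ave}(\epsilon)=O_\epsilon(T_*\log^8n)$. If $\rho v^2\log n\le1$, there is one with $T_{\rm ave}(\epsilon)=O_\epsilon(T_*)$.*

*Proof.* We treat two ranges of speed and then reduce the others to them.

*Case 1: $\rho v^2\log n\le1$.* Here $S^2=m\rho v^2\le m/\log n$. Place the agents independently and uniformly. If $S$ is below a large constant $S_0(\epsilon)$, park them. With probability $1-o(1)$, every row and column then holds $O(L)$ agents, and we are done.

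Otherwise put

$$w=\big\lceil L(K/S)^{1/3}\big\rceil,\qquad T=w^2.$$

Agents that start on the helix drive forever, and the others park. This pattern is steady and has period at most $n$ hops. Since $w\ge L^{2/3}$, Chernoff's bound and a union bound show that the hypothesis of Lemma 2 holds at all times with probability $1-o(1)$. Thus (A1) and (A2) hold with $\Lambda=1$.

*Case 2: $\rho v^2\ge2^{10}$ and $v\le L/\log^3n$.* Put

$$w=\big\lceil(Kvn)^{1/3}\big\rceil\ge v\log^2n,\qquad T=\frac{w^2}{\rho v^2}.$$

Each agent independently chooses one of three equally likely roles. In the first, it starts at a uniform vertex and drives or parks as above. In the other two, it is a horizontal or a vertical *shuttle*. A shuttle picks a uniform home and moves back and forth, with uniform phase, between its home and the vertex $\lfloor v\rfloor$ steps to the right or above.

This pattern is also steady. The Appendix shows that, with probability $1-o(1)$, (A1) and (A2) hold with $\Lambda=\log^4n$ in each of the first $n$ windows.

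*Condition (A3).* In both cases $T=O(T_*)$ and $\sqrt T\le w\le L/K$. Also $\rho vT\ge K\ell$, because $\ell\le n/4w$.

For each block $Q$, apply Lemma 1 with $o_a=p_a$ and $s_a=\psi(p_a)\mathbf 1\{a\text{ is a driver in }Q\}$. Then $\mu=\beta\rho\psi\mathbf 1_Q$, where $\beta=1$ in Case 1 and $\beta=1/3$ in Case 2. Call the resulting variable $Z_Q(t)$, and put $\bar Z^2=\operatorname{avg}\sum_QZ_Q^2$. We have $\mathbb E\bar Z^2\lesssim m\log n$.

The values $s_Q$ of $s$ on the blocks satisfy $\sum_Qs_Q^2\le\|s\|^2/w^2$. So, simultaneously for all $s$ and $y(0)$,

$$\Big|\int_I\Big(\sum_{\text{drivers }a}(\psi s)(p_a)y_a-\beta\rho\langle\psi s,y\rangle_G\Big)dt\Big|\le\frac{\|s\|\bar Z}w\Big(\sqrt{T\Delta}+\frac{T\|y(0)\|}L\Big).$$

Call the window *good* if $\bar Z\le\rho w\sqrt T$. In a good window the right side is at most $\rho T\|s\|\delta$.

Let $\bar\psi\asymp1$ be the mean of $\psi$ over the lanes. The function $(\psi-\bar\psi)s$ has zero sum on every block, so $|\langle(\psi-\bar\psi)s,y\rangle_G|\lesssim\|s\|\sqrt{\mathcal V_t(y)}$. With (A2), this proves (A3) in good windows, with $\rho'=\beta\rho\bar\psi$.

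*Iteration.* By Markov's inequality, a window fails to be good with probability $O(n\log n/(\rho w^2T))$. In Case 1 this is $O(S^{4/3}\log n/m)=O(S^{-2/3})$. In Case 2 it is $O(v\log n/w)=O(1/\log n)$. We may therefore assume it is at most $\epsilon/8$.

With probability at least $1-\epsilon/2$, conditions (A1) and (A2) hold and at least $k$ of the first $2k\le n$ windows are good. Given such trajectories, Theorem 3 and (4) show that the mean-square error is multiplied by at most $(1-c/\Lambda)^k$, for an absolute $c>0$. The other windows cannot increase it. Taking $k=O(\Lambda\log\epsilon^{-1})$ gives $T_{\rm ave}(\epsilon)=O_\epsilon(\Lambda T_*)$.

*Other speeds.* Lower the hop rate to $\min\{v,L/\log^3n\}$. If Case 2 does not apply at this rate, divide it by a further $32\sqrt{\log n}$ and use Case 1. Dividing $v$ by $r\ge1$ multiplies $T_*$ by at most $r^{4/3}$. The total loss, including $\Lambda$, is therefore $O(\log^8n)$. ∎

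## VI. Discussion and future directions

Under a speed limit, the locations that agents visit do not determine the averaging time. In Case 1 above, the positions at each instant are independent and uniform, exactly as for the fully mobile agents of [2] and for agents parked at random. Yet the three speedups have orders $(1+S)^{2/3}$, $m$ and $1$.

Our bounds match only for fixed accuracy, and we have not shown that the factor $\log\epsilon^{-1}$ in Theorem 4 is needed. A polylogarithmic gap remains for steady traffic when $\rho v^2\log n$ is large. Theorem 2 uses both independence and even spread, so it does not decide whether stationary convoys or crowded highways can do better.

We have also treated only the two-dimensional torus. Random geometric graphs are a natural next case. In three dimensions, roads in different directions need not meet and Claim 1 is unavailable. We conjecture that steady traffic is order-optimal there.

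## Appendix

We verify (A1) and (A2) in Case 2 of Theorem 5. Let $r=\lfloor v/2\rfloor$ and $b=\lceil C\log n/(\rho v)\rceil$, with $C$ a large constant. Then $b\le L$ and $b^2\lesssim\rho^{-1}\log^2n$.

The first $n$ windows contain polynomially many hop times. By Chernoff's bound, with probability $1-o(1)$ the following hold throughout.

- Every vertex holds $O(\log n)$ agents.
- Every $w\times w$ square holds $O(\rho w^2)$ mobile agents. Here we use $\rho w^2\ge\log^4n$.
- Every rectangle of width $r$ and height $b$ contains $\Omega(\rho vb)$ homes of horizontal shuttles. The transposed statement holds for vertical shuttles.

For (A1), compare $\hat g$ with the vector $(g(p_a))_a$. As in Lemma 2, the latter has Dirichlet form $O(\sum_z\operatorname{Lip}_z(g)^2)$. The difference vanishes on static agents. On a mobile agent it is $O(v\operatorname{Lip}_z(g))$ for every $z$ within distance $w$ of $p_a$. So (1) gives $\mathcal D_t(\hat g)\lesssim\rho v^2\sum_z\operatorname{Lip}_z(g)^2$, and $\rho v^2=w^2/T$.

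For (A2), cut the window into intervals $I$ of length between $2$ and $4$, and put $\Delta_I=\int_I\mathcal D_t(y)\,dt$. Fix $t_0\in I$ and let $y^*=y(t_0)$. By (1), $\|y'\|^2\le6\mathcal D_t(y)$, so $\|y(t)-y^*\|^2\lesssim\Delta_I$ on $I$. All neighbors have $c_{ab}\gtrsim1/\log n$. Hence, for $t\in I$,

$$\sum_e\nabla y^*(e)^2+\sum_a\big(y^*_a-y^*_{p_a(t)}\big)^2\lesssim\big(\mathcal D_t(y)+\Delta_I\big)\log n.$$

During $I$, a shuttle $a$ spends time at least $1/v$ at each vertex of its segment. Let $W_a$ be the sum of $(y^*_a-y^*_z)^2$ over that segment. Integrating over $I$ gives

$$\sum_e\nabla y^*(e)^2+\frac1v\sum_{\text{shuttles }a}W_a\lesssim\Delta_I\log n.\tag{9}$$

Let $X$ be a rectangle of width $r$ and height $b$, and put $\operatorname{Var}(X)=\min_c\sum_{z\in X}(y^*_z-c)^2$. A horizontal shuttle $a$ with home in $X-(r,0)$ sweeps a full row of $X$. Summing along columns gives

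$$\operatorname{Var}(X)\lesssim bW_a+b^2\sum_{e\subset X}\nabla y^*(e)^2.$$

Average over the $\Omega(\rho vb)$ such shuttles, and sum over all translates $X$. Each shuttle and each edge is counted at most $rb$ times, so (9) yields

$$\frac1{rb}\sum_X\operatorname{Var}(X)\lesssim\frac{\Delta_I\log^3n}\rho.$$

Two vertices in one row at distance at most $r/2$ lie together in at least $rb/2$ translates. The same bound therefore holds for $\sum_z(y^*_{z+u}-y^*_z)^2$ when $u$ is a horizontal shift of length at most $r/2$. By symmetry it holds for vertical shifts too.

Any shift $u$ of length at most $C_0w$ is a sum of $O(w/v)$ such shifts. The triangle inequality gives

$$\sum_z(y^*_{z+u}-y^*_z)^2\lesssim\frac{w^2}{\rho v^2}\,\Delta_I\log^3n=T\Delta_I\log^3n.$$

Finally, compare each agent with the static agent at its position, and use the occupancy bound:

$$\mathcal V_{t_0}(y)\lesssim T\Delta_I\log^4n+\mathcal D_{t_0}(y)\log n.$$

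Averaging over $t_0$ in the window proves (A2) with $\Lambda=\log^4n$.

## References

[1] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[2] A. D. Sarwate and A. G. Dimakis, "The impact of mobility on gossip algorithms," arXiv:0810.2513.

[3] A. G. Dimakis, A. D. Sarwate, and M. J. Wainwright, "Geographic gossip: Efficient averaging for sensor networks," arXiv:0709.3921.

[4] F. Bénézit, A. G. Dimakis, P. Thiran, and M. Vetterli, "Order-optimal consensus through randomized path averaging," arXiv:0802.2587.

[5] W. Li, Y. Zhang, and H. Dai, "Location-aided fast distributed consensus in wireless networks," arXiv:0707.0500.

[6] H. Zhang, Z. Zhang, and H. Dai, "Gossip-based information spreading in mobile networks," arXiv:1202.2586.

[7] Y. Chen, S. Shakkottai, and J. G. Andrews, "On the role of mobility for multi-message gossip," arXiv:1204.3114.

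[8] G. Hannák, "Average consensus in mobile wireless sensor networks," Diploma thesis, TU Wien, 2013.

[9] S. Sardellitti, M. Giona, and S. Barbarossa, "Fast distributed average consensus algorithms based on advection-diffusion processes," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[10] G. I. Taylor, "Dispersion of soluble matter in solvent flowing slowly through a tube," *Proc. R. Soc. Lond. A*, vol. 219, 1953.

[11] R. T. Pierrehumbert, "Tracer microstructure in the large-eddy dominated regime," *Chaos, Solitons & Fractals*, vol. 4, 1994.

[12] P. Constantin, A. Kiselev, L. Ryzhik, and A. Zlatoš, "Diffusion and mixing in fluid flow," *Ann. of Math.*, vol. 168, 2008.

[13] Z. Lin, J.-L. Thiffeault, and C. R. Doering, "Optimal stirring strategies for passive scalar mixing," *J. Fluid Mech.*, vol. 675, 2011.

[14] E. Bruè, M. Coti Zelati, and E. Marconi, "Enhanced dissipation for two-dimensional Hamiltonian flows," arXiv:2211.14057.

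[15] J. Hersch, "Quatre propriétés isopérimétriques de membranes sphériques homogènes," *C. R. Acad. Sci. Paris*, vol. 270, 1970.

[16] P. C. Yang and S.-T. Yau, "Eigenvalues of the Laplacian of compact Riemann surfaces and minimal submanifolds," *Ann. Scuola Norm. Sup. Pisa*, vol. 7, 1980.

[17] A. Sinclair, "Improved bounds for mixing rates of Markov chains and multicommodity flow," *Combin. Probab. Comput.*, vol. 1, 1992.
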